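\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Rc}{R_{\mathrm{clk}}}
\newcommand{\Rs}{R_{\mathrm{sig}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{Blind Compensation of Correlated Clock Jitter: Spectral Edges and the Limits for Small, Slow Jitter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stationary Gaussian bandlimited signal is sampled above its Nyquist rate, without noise, by a clock with unknown Gaussian jitter. We study the fraction of the jitter variance left by the best estimator, linear or not, in the limit of small and slowly varying jitter. For a real lowpass signal whose spectral density vanishes to order \(L-1\ge0\) at the band edge, and for \(1/f^a\) jitter with \(1<a<3\), this fraction tends to \(\min\{1,L/a\}\), whatever the oversampling ratio. For autoregressive jitter of order one (AR(1)) it tends to a constant depending only on \(L\), which lies in \([L/2,\sqrt{L/2}]\) if \(L<2\) and equals \(1\) otherwise. The same constant governs the reconstruction error. Blind compensation of AR(1) jitter thus gains about \(1.5\) to \(3\) dB for a brick-wall spectrum and nothing for a raised cosine. By contrast, for bandpass or I/Q signals with brick-wall edges the fraction tends to \(0\), both for AR(1) jitter and for \(2\le a<3\). The proofs identify the undetectable part of the jitter with the zeros of a hyperbolic Gaussian analytic function.
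\end{abstract}

\end{frontmatter}

\section{Introduction}
An analog-to-digital converter (ADC) is meant to read a waveform \(s\) at equally spaced instants. With the sampling interval normalized to \(1\), its clock actually delivers the instants \(t_n=n+\xi_n\), and the converter outputs
\[ \tilde s_n=s(t_n),\qquad n\in\mathbb Z, \]
with no record of the jitter \(\xi_n\). For a stationary signal and independent jitter of small standard deviation \(\sigma\), the resulting error is classical (cf.\ \cite{balakrishnan}):
\begin{equation}\label{eq:classical}
\E|\tilde s_0-s(0)|^2\sim\sigma^2\,\E|s'(0)|^2 .
\end{equation}

Oscillator jitter is strongly correlated. In \cite{gerosaetal} it is modeled as an AR(1) process with parameter \(\varphi\) close to \(1\). Gerosa and Eriksson \cite{source} proved that the corresponding sampling set is almost surely unstable, and gave conditions under which its finite sinc matrices are well-conditioned. Such results describe recovery from known instants. As they point out, in practice the instants must be estimated, and they suggest stationary Gaussian signals as the next case to study.

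We ask how much of \eqref{eq:classical} can be removed \emph{blindly}, that is, from the samples alone. Slow jitter has about \(1-\varphi\) effective degrees of freedom per sample, while oversampling provides a fixed amount of redundancy per sample. This suggests that almost all of the error should be removable as \(\varphi\to1\). We show that the count is misleading. In the limit of small, slow jitter the amount of oversampling plays no role, and the answer is decided by the edges of the signal spectrum.

\subsection{Basic definitions}
\begin{definition}[Signals]
Let \(s\) be a real centered stationary Gaussian process with \(\E s(t)s(0)=\frac1{2\pi}\int_Bp(\omega)e^{i\omega t}d\omega\), where \(B\subset(-\pi,\pi)\) is compact and symmetric and \(p\) is even. We consider two cases.
\begin{itemize}
\item[(LP)] \emph{Lowpass with edge exponent} \(L\ge1\): \(B=[-b,b]\) and \(p(\omega)=(b^2-\omega^2)^{L-1}p_0(\omega)\), with \(p_0\) Lipschitz and strictly positive on \(B\).
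\item[(MB)] \emph{Multiband}: \(B\) is a union of \(m\ge2\) disjoint compact intervals of positive length, and \(p\) is Lipschitz and strictly positive on \(B\). Here we set \(L=1\).
\end{itemize}
We also consider one complex-valued case.
\begin{itemize}
\item[(IQ)] The real and imaginary parts of \(s\) are independent copies of an (LP) signal with \(L=1\).
\end{itemize}
\end{definition}
A brick-wall spectrum has \(L=1\), a triangular one \(L=2\), and a raised cosine \(L=3\). Case (MB) includes real bandpass signals.

\begin{definition}[Clocks]
The jitter is \(\xi_n=\sigma X(n/T)\), where \(X\) is one of the following centered Gaussian processes, independent of \(s\). Each comes with a spectral density \(S\), an exponent \(a\), and a unit-variance target \(\theta\).
\begin{itemize}
\item[(AR)] \(\E X(u)X(u')=e^{-|u-u'|}\), so that \(\xi\) is the stationary AR(1) process with variance \(\sigma^2\) and \(\varphi=e^{-1/T}\). Here \(S(\omega)=2/(1+\omega^2)\), \(a=2\) and \(\theta=\xi_0/\sigma\).
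\item[(F\(_a\))] \(X\) is a fractional Brownian motion with \(\E X(u)^2=|u|^{a-1}\), \(1<a<3\). Here \(S(\omega)=c_a|\omega|^{-a}\), \(T\) is an integer, and \(\theta=(\xi_T-\xi_0)/\sigma\) is the normalized jitter accumulated over \(T\) samples.
\end{itemize}
\end{definition}
The clock (F\(_2\)) is the random walk of a free-running oscillator.

\begin{definition}[Residuals]
Let \(\mathcal O\) be the \(\sigma\)-field generated by all the samples \(\tilde s_n\). We set
\[
\Rc\coloneqq\E\bigl(\theta-\E[\theta\mid\mathcal O]\bigr)^2,\qquad
\Rs\coloneqq\frac{\E\bigl|s(0)-\E[s(0)\mid\mathcal O]\bigr|^2}{\E|s(0)-\tilde s_0|^2},
\]
the latter for the clock (AR) only.
\end{definition}
Both residuals lie in \([0,1]\). The value \(1\) means that no processing helps.

\subsection{Symbols and notations}
Unless stated otherwise, limits are taken as \(\sigma\to0\) and \(T\to\infty\), with no relation imposed between the two. The laws of \(s\) and \(X\) stay fixed, and constants \(c,C>0\) do not depend on \(\sigma\) or \(T\). We write \(\hat f(\omega)=\int f(t)e^{-i\omega t}dt\) and \(\langle u\rangle=1+|u|\), and \(\|\cdot\|_q\) is the \(L^q\) norm of a random variable. The upper half-plane \(\HH=\{z=x+iy:y>0\}\) carries the measure \(d\mu=dx\,dy/(4\pi y^2)\), and \(D(z,r)\) is a hyperbolic disc. \emph{Invariant} means invariant in law under \(\mathrm{PSL}_2(\mathbb R)\). The orthogonal projection onto \(M\) is \(P_M\).

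\subsection{Motivations}
The compensation methods of \cite{gerosaetal,towfic} for correlated jitter rely on pilots. For independent jitter, linear reconstruction is analyzed in \cite{nordio}, and nonlinear estimators and Cram\'er--Rao bounds in \cite{weller1,weller2}. Out-of-band energy has been used to calibrate fixed timing skews \cite{divi} and to undo time warps \cite{wei}. We are not aware of an earlier determination of the optimal blind error for a correlated clock.

It is known that a non-affine time warp can preserve the bandlimitedness of a particular signal \cite{azizi}. We use an infinitesimal form of this fact. If \(s\) is lowpass and \(s'(\zeta)=0\) at a non-real point \(\zeta\), then \(s'(t)/(t-\zeta)\) has the same band as \(s\). Hence a small clock error proportional to \(\re(c/(t-\zeta))\) looks like a change of signal. The critical points that matter lie at height of order \(T\). After rescaling they become the zeros of a hyperbolic Gaussian analytic function \cite{peresvirag,hkpv}, an object which also arises as a wavelet transform of white noise \cite{bardenet}.

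Lyons and Zhai \cite{lyonszhai} determined when these zeros form a uniqueness set for a weighted Bergman space. We need to know, in addition, the size of the subspace vanishing on them, and that the Gaussian function generates this subspace. We measure size by a von Neumann dimension, an idea applied to orbits of Fuchsian groups by Jones \cite{jones}, and compute it by the mass transport principle of Benjamini and Schramm \cite{bs}. Our lower bound on the error is a variant of the van Trees inequality \cite{vantrees}.

\subsection{Contributions}
In the limit of small and slow jitter we prove the following.
\begin{itemize}
\item For (LP) signals and the clock (F\(_a\)), \(\Rc\to\min\{1,L/a\}\) (Theorem \ref{thm:power}). With a brick-wall spectrum, exactly half of the variance of random-walk jitter can be removed.
\item For (LP) signals and the clock (AR), \(\Rc\) and \(\Rs\) have a common limit depending only on \(L\). It lies in \([L/2,\sqrt{L/2}]\) for \(L<2\). For \(L\ge2\) it equals \(1\), so that no estimator improves on \eqref{eq:classical} to leading order (Theorem \ref{thm:ar}).
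\item For (MB) and (IQ) signals and \(a\ge2\), the residuals tend to \(0\) (Theorems \ref{thm:power} and \ref{thm:ar}).
\end{itemize}
All statements concern the exact samples \(s(n+\xi_n)\), without linearization.

\section{The edge process and its zeros}\label{sec:edge}
This section solves the problem that will appear in the limit. Let \(\cH\) be the Hilbert space of holomorphic functions on \(\HH\) of the form
\[
F(z)=\frac1{2\pi}\int_0^\infty\hat F(\omega)e^{i\omega z}d\omega,\qquad
\|F\|^2=\frac1{2\pi}\int_0^\infty|\hat F|^2S\,d\omega<\infty .
\]
Its reproducing kernels are given by \(\hat K_\zeta(\omega)=e^{-i\omega\bar\zeta}/S(\omega)\). The target is represented by \(F_\theta\in\cH\), where \(\hat F_\theta=1\) for (AR) and \(\hat F_\theta=e^{-i\omega}-1\) for (F\(_a\)). In both cases \(\|F_\theta\|^2=\frac12\operatorname{var}\theta=\frac12\).

The \emph{edge process} of exponent \(L\) is
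\[ W(z)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{i\nu z}\nu^{(L-1)/2}\,dZ(\nu), \]
where \(Z\) is a circular complex white noise. Its covariance is a constant times \((i/(z-\bar w))^L\), so it is the half-plane form of the hyperbolic Gaussian analytic function. By \cite[Sections 2.3--2.4]{hkpv}, the field \(N(z)\coloneqq y^L|W(z)|^2\) is invariant, and the zeros of \(W\) are almost surely simple and have intensity \(L\mu\).

For \(\Lambda\subset\HH\) let \(I(\Lambda)\) be the space of all \(F\in\cH\) vanishing on \(\Lambda\). We write \(I(W)\) when \(\Lambda\) is the zero set of \(W\), and put
\begin{equation}\label{eq:gamma}
\gamma\coloneqq2\,\E\dist\bigl(F_\theta,I(W)\bigr)^2 .
\end{equation}
Fix a countable dense subset \(\mathcal G\) of \(\{g:\hat g\in C_c^\infty(0,\infty)\}\), stable under multiplication by \(e^{i\lambda z}\) for rational \(\lambda>0\). For \(g\in\mathcal G\),
\begin{equation}\label{eq:Wg}
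\widehat{Wg}(\omega)=\frac1{\sqrt{2\pi}}\int_0^\infty\hat g(\omega-\nu)\nu^{(L-1)/2}dZ(\nu).
\end{equation}
This vanishes near \(0\) and has variance \(O(\omega^{L-1})\). Hence \(Wg\in\cH\) almost surely if \(L<a\), and we then let \([W]\) be the closed span of \(W\mathcal G\).

In the next two lemmas the clock is (F\(_a\)). By Plancherel, \(\|F\|^2\) is then a constant times \(\int_\HH|F|^2y^{a-1}dx\,dy\). With \(e_z=K_z/\|K_z\|\), the quantity \(|\langle F,e_z\rangle|^2\) is a constant times \(y^{a+1}|F(z)|^2\), and evaluating the constants gives
\begin{equation}\label{eq:resolution}
\|F\|^2=a\int_\HH|\langle F,e_z\rangle|^2d\mu(z).
\end{equation}
Each \(\psi\in\mathrm{PSL}_2(\mathbb R)\) acts unitarily by \(F\mapsto(\psi')^{(a+1)/2}F\circ\psi\), and permutes the \(e_z\) up to unimodular factors. For an invariant random subspace \(M\), the number \(d(M)\coloneqq\E\|P_Me_z\|^2\) therefore does not depend on \(z\). A bounded operator \(A\) is determined by the function \(\langle Ae_z,e_z\rangle\), so
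\begin{equation}\label{eq:scalar}
\E P_M=d(M)\,\mathrm{Id}.
\end{equation}

We use mass transport in the following form \cite[Section 5]{bs}: \emph{if a Borel measure on \(\HH\times\HH\) is invariant under the diagonal action of \(\mathrm{PSL}_2(\mathbb R)\) and one marginal is locally finite, then the two marginals agree.} Orientation-preserving isometries suffice here, since this group is unimodular and any two points are exchanged by a half-turn.

\begin{lemma}\label{lem:dim}
Let the clock be \emph{(F\(_a\))}.
\begin{enumerate}
\item[(i)] If \(\Lambda\) is an invariant simple point process of intensity \(\lambda\mu\), \(\lambda<\infty\), and \(I(\Lambda)\ne\{0\}\) almost surely, then \(d(I(\Lambda))=1-\lambda/a\).
\item[(ii)] If \(M_1,M_2\) are jointly invariant, then
\[ d(\overline{M_1+M_2})=d(M_1)+d(M_2)-d(M_1\cap M_2). \]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put \(n_\zeta=\operatorname{card}(\Lambda\cap D(\zeta,2))\). By subharmonicity,
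\[ |\langle F,e_\zeta\rangle|^2\le C\int_{D(\zeta,1)}|\langle F,e_z\rangle|^2d\mu(z), \]
and \(\sum_{\zeta\in\Lambda\cap D(z,1)}n_\zeta^{-1}\le1\) for every \(z\). Hence \(Ac=\sum_\zeta c_\zeta n_\zeta^{-1/2}e_\zeta\) defines a bounded operator \(\ell^2(\Lambda)\to\cH\), whose range is dense in \(I(\Lambda)^\perp\).

This operator is injective. Indeed, if \(0\neq F\in I(\Lambda)\) vanishes to order \(k\) at \(\zeta\in\Lambda\), then \(F(z)\bigl((z-\bar\zeta)/(z-\zeta)\bigr)^k\) belongs to \(\cH\) and vanishes at every point of \(\Lambda\) except \(\zeta\). Pairing it with \(Ac=0\) gives \(c_\zeta=0\).

The isometry in the polar decomposition of \(A\) thus maps the standard basis to an orthonormal basis \((f_\zeta)_{\zeta\in\Lambda}\) of \(I(\Lambda)^\perp\). The construction commutes with the group action up to unimodular factors, so the measure
\[ E_1\times E_2\mapsto a\,\E\sum_{\zeta\in\Lambda\cap E_1}\int_{E_2}|\langle f_\zeta,e_z\rangle|^2d\mu(z) \]
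is invariant. Its first marginal is \(\lambda\mu\) by \eqref{eq:resolution}, and its second is \(a(1-d(I(\Lambda)))\mu\).

(ii) Let \(V\) be the partial isometry in the polar decomposition of \((1-P_{M_1})P_{M_2}\). It maps \(M_2\ominus(M_1\cap M_2)\) onto \(\overline{M_1+M_2}\ominus M_1\). By \eqref{eq:resolution}, the marginals of \(a\,\E|\langle Ve_z,e_w\rangle|^2d\mu(z)d\mu(w)\) are \(\mu\) times the values of \(d\) on these two spaces. These values therefore agree.
\end{proof}

\begin{lemma}\label{lem:generate}
Let the clock be \emph{(F\(_a\))} and let \(L<a\). Then \([W]=I(W)\) almost surely.
\end{lemma}
\begin{proof}
Clearly \([W]\subset I(W)\). We prove the converse in three steps. Put \(\beta=a+1-L>1\).

\emph{Step 1: almost surely, \(W\psi\in[W]\) whenever \(\psi\in H^\infty(\HH)\) and \(W\psi\in\cH\).}
For deterministic \(g\),
\[ \E\|Wg\|^2=C\int_\HH|g|^2y^{a-1-L}dx\,dy=C'\int_0^\infty|\hat g|^2\omega^{L-a}d\omega . \]
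The function \(q(z)=(z+i)^{-2}\) is a limit of elements of \(\mathcal G\) in the last norm, so \(Wq\in[W]\) almost surely. The space \([W]\) is stable under multiplication by \(e^{i\lambda z}\), \(\lambda\ge0\). These functions span a weak-\(*\) dense subspace of \(H^\infty\), and \(\psi\mapsto\langle\psi F_1,F_2\rangle\) is weak-\(*\) continuous for \(F_1,F_2\in\cH\). Hence \([W]\) is stable under \(H^\infty\), and contains \(W\psi\cdot(in/(z+in))^2\) for all \(n\ge1\). Now let \(n\to\infty\) and use dominated convergence.

\emph{Step 2: two invariant fields.}
Let \(\kappa(z,w)=\im z\,\im w/|z-\bar w|^2\), and define
\[
J(w)=\int_\HH N(z)\kappa(z,w)^\beta d\mu(z),\qquad
Y(z)=\exp\Bigl(-\operatorname*{avg}_{\partial D(z,1)}\log N\Bigr).
\]
Since \(\beta>1\), the function \(\kappa(\cdot,w)^\beta\) is \(\mu\)-integrable, so \(J(w)\) has all moments.

We claim that \(Y(z)\in L^{3/2}\). In the disc model centered at \(z\) we have \(N(w)=(1-|w|^2)^L|f(w)|^2\) for a Gaussian analytic function \(f\). Thus \(Y(z)=C\mathfrak m^{-2}\), where \(\mathfrak m\) is the geometric mean of \(|f|\) on a circle \(|w|=r\). Let \(A\) be the maximum of \(|f|\) on this circle, and \(\ell=\max\{|f(0)|,|f(r/9)|\}\). The Poisson kernels of these two points are at least \(4/5\), and \(\log(|f|/A)\le0\) is subharmonic. Hence \(\ell/A\le(\mathfrak m/A)^{4/5}\), that is,
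\[ Y(z)\le CA^{1/2}\ell^{-5/2}. \]
As \(A\) has all moments and \(\mathbb P(\ell<t)\le Ct^4\), H\"older's inequality proves the claim. Consequently \(\Theta(w)=\int_{D(w,2)}(1+J)Y\,d\mu\) has finite mean.

\emph{Step 3: approximation.}
Fix \(z_0\in\HH\) and set
\[ F=P_{I(W)}e_{z_0},\qquad g=F/W,\qquad G(z)=y^\beta|g(z)|^2=C\frac{|\langle F,e_z\rangle|^2}{N(z)} . \]
The function \(g\) is holomorphic. Subharmonicity of \(\log|g|\), and then of \(|F|^2\), gives \(G(z)\le CY(z)\int_{D(z,2)}|\langle F,e_w\rangle|^2d\mu(w)\). By mass transport and \eqref{eq:resolution},
\[
\begin{split}
\E\int(1+J)G\,d\mu&\le C\,\E\int\Theta(w)|\langle P_{I(W)}e_{z_0},e_w\rangle|^2d\mu(w)\\
&=C\,\E\,\Theta(z_0)\int|\langle P_{I(W)}e_w,e_{z_0}\rangle|^2d\mu(w)\le\frac Ca\,\E\Theta(z_0).
\end{split}
\]
So \(\int(1+J)G\,d\mu<\infty\) almost surely. Since \(G(z)\le C\int_{D(z,1)}G\,d\mu\), the function \(G\) is bounded, and \(g_h=g(\cdot+ih)\) belongs to \(H^\infty\) for every \(h>0\).

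For \(w\in D(z+ih,1)\) we have \(y/(y+h)\le C\kappa(z,w)\). Therefore, uniformly in \(h\),
\[
\|Wg_h\|^2=C\int N(z)\Bigl(\frac y{y+h}\Bigr)^\beta G(z+ih)\,d\mu(z)\le C'\int JG\,d\mu .
\]
By Step 1, \(Wg_h\in[W]\). As \(h\to0\) these functions are bounded in \(\cH\) and tend to \(F\) pointwise, hence weakly. Thus \(F\in[W]\). The functions \(F\) obtained from rational points \(z_0\) span a dense subspace of \(I(W)\).
\end{proof}

We now return to both clocks.

\begin{proposition}\label{prop:limit}
\begin{enumerate}
\item[(i)] If \(L<a\), then \([W]=I(W)\) almost surely.
\item[(ii)] If \(W_1,W_2\) are independent edge processes with \(L=1\), and \(a\ge2\), then \([W_1]+[W_2]\) is almost surely dense in \(\cH\).
\item[(iii)] For \emph{(F\(_a\))}, \(\gamma=\min\{1,L/a\}\).
\item[(iv)] For \emph{(AR)}, \(\gamma=1\) if \(L\ge2\), and \(L/2\le\gamma\le\sqrt{L/2}\) if \(L<2\).
\end{enumerate}
\end{proposition}
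\begin{proof}
\emph{The clock} (F\(_a\)). Part (i) is Lemma \ref{lem:generate}. Let \(k\in\{1,2\}\) and \(I=I(W_1\cdots W_k)\), with independent factors of exponent \(L\). The product has simple zeros of intensity \(kL\mu\). We claim that
\begin{equation}\label{eq:dimk}
d(I)=\max\{0,1-kL/a\}.
\end{equation}
If \(kL<a\), then \(\E\|W_1\cdots W_k(z+i)^{-2}\|^2<\infty\). So \(I\ne\{0\}\) almost surely, and Lemma \ref{lem:dim}(i) applies.

Let \(kL\ge a\). Horizontal translations are mixing, because the Gaussian covariances decay, so the event \(\{I\ne\{0\}\}\) has probability \(0\) or \(1\). In the second case Lemma \ref{lem:dim}(i) would give \(d(I)\le0\), contradicting \eqref{eq:scalar}. Hence \(I=\{0\}\), which for \(k=1\) is a case of \cite[Theorem 1.1]{lyonszhai}. This proves \eqref{eq:dimk}.

Part (iii) follows from \eqref{eq:scalar} and \eqref{eq:dimk}. For (ii), Lemma \ref{lem:dim}(ii) gives
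\[ d\bigl(\overline{I(W_1)+I(W_2)}\bigr)=2(1-1/a)-(1-2/a)=1, \]
and we conclude by \eqref{eq:scalar} and (i).

\emph{The clock} (AR). Let \(\cH_2\) and \(I_2(W)\) be the spaces for (F\(_2\)). Then \(\cH_2\) embeds continuously and densely in \(\cH\). For \(F\in\cH\), the function \(e^{i\varepsilon z}F\) lies in \(\cH_2\), has the same zeros, and tends to \(F\) in \(\cH\) as \(\varepsilon\downarrow0\). So \(I(W)\) is the closure of \(I_2(W)\). This transfers (i), (ii) and the case \(L\ge2\) of (iv) from (F\(_2\)). From now on let \(\lambda=L/2<1\).

For the upper bound, define \(F\in\cH_2\) by \(\hat F=\omega^2/(\omega^2+\lambda)\), and let \(G\) be its projection onto \(I_2(W)\) in \(\cH_2\). By Cauchy--Schwarz,
\[ \frac{|1-\hat G|^2}{1+\omega^2}\le|1-\hat F|^2+\frac{|\hat F-\hat G|^2}{\omega^2}. \]
Integrating, and using \eqref{eq:scalar} and \eqref{eq:dimk}, we obtain
\[
\gamma\le\frac2\pi\int_0^\infty\Bigl((1-\hat F)^2+\lambda\frac{\hat F^2}{\omega^2}\Bigr)d\omega
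=\frac2\pi\int_0^\infty\frac{\lambda\,d\omega}{\omega^2+\lambda}=\sqrt\lambda .
\]

For the lower bound we interpolate between the two clocks. For \(t\ge0\), let \(\Pi_t\) be the projection of \(L^2(0,\infty)\) onto the closed span of the functions \((t^2+\omega^2)^{1/2}e^{-i\omega\bar\zeta}\) with \(W(\zeta)=0\). Set
\[ f(\omega)=\frac2{\pi(1+\omega^2)},\qquad\Gamma(t)=\E\|\Pi_t\sqrt f\|^2 . \]
The map \(F\mapsto\hat F\sqrt S\) shows that \(\Gamma(1)=\gamma\), and \eqref{eq:scalar} gives \(\Gamma(0)=\lambda\). The spanning functions converge in \(L^2\) as \(t\downarrow0\), so \(\liminf_{t\downarrow0}\Gamma(t)\ge\Gamma(0)\) by Fatou's lemma. It remains to prove \(\Gamma'(t)\ge0\) for \(t>0\).

By horizontal stationarity, \(\E\Pi_t\) commutes with all multipliers \(e^{i\omega x}\), so it is multiplication by a function \(q_t\). Likewise \(\E[\Pi_th\Pi_t]\) is a multiplication operator for every bounded function \(h\). For nonnegative \(g,h\in L^1\cap L^\infty\), let \(\mathfrak b(g,h)\) be the integral of its symbol against \(g\). By Plancherel,
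\[
\mathfrak b(g,h)=\E\|\sqrt h\,\Pi_t\sqrt g\|^2=\frac1{2\pi}\int_{\mathbb R}\E\bigl|\langle\Pi_t\sqrt g,e^{i\omega x}\sqrt h\rangle\bigr|^2dx .
\]
Stationarity shows that the last expression is symmetric in \(g\) and \(h\). Moreover \(\mathfrak b(g,h)\le\int gq_t\) if \(h\le1\). Together these two facts give
\begin{equation}\label{eq:monotone}
\mathfrak b(g,h)\le\int ghq_t
\end{equation}
when \(g,h\) are indicators of intervals starting at \(0\). By bilinearity and the layer-cake formula, \eqref{eq:monotone} holds for all decreasing \(g,h\).

Take \(h=t/(t^2+\omega^2)\). The range of \(\Pi_{t+\varepsilon}\) is the range of \(\Pi_t\) times a function equal to \(1+\varepsilon h+O(\varepsilon^2)\), uniformly in \(\omega\). Hence \(\Pi_t'=h\Pi_t+\Pi_th-2\Pi_th\Pi_t\) in operator norm, with a deterministic remainder bound. Since \(f\) and \(h\) decrease, \eqref{eq:monotone} yields
\[ \Gamma'(t)=2\int fhq_t-2\mathfrak b(f,h)\ge0. \qedhere \]
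\end{proof}

\section{Undetectable jitter and the lower bound}\label{sec:lower}
In this section the signal is of type (LP). We construct a joint perturbation of signal and clock which leaves every sample unchanged, and integrate by parts along it.

We use three standard facts about an isonormal Gaussian process on a real Hilbert space \(\mathfrak h\) \cite[Section 1.3]{nualart}. Let \(D\) be the Malliavin derivative, \(\partial_UG=\langle DG,U\rangle\), and \(\delta\) the adjoint of \(D\), which is closed. For \(G\in\mathbb D^{1,2}\) and \(U\in\operatorname{Dom}\delta\),
\begin{align}
\E[G\delta(U)]&=\E\,\partial_UG,\label{eq:M1}\\
\delta(GU)&=G\delta(U)-\partial_UG,\label{eq:M2}\\
\E\,\delta(U)^2&=\E\|U\|^2+\E\operatorname{tr}(DU\circ DU).\label{eq:M3}
\end{align}
Here \eqref{eq:M2} requires \(GU\) and the right-hand side to be square integrable, and \eqref{eq:M3} requires \(U\in\mathbb D^{1,2}(\mathfrak h)\).

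Write
\begin{equation}\label{eq:spectral}
s(t)=\frac1{\sqrt{2\pi}}\int_Be^{i\omega t}\sqrt{p(\omega)}\,dZ(\omega),
\end{equation}
where \(Z\) is now white noise on the real Hilbert space \(\mathfrak h_s=\{f\in L^2(B):f(-\omega)=\overline{f(\omega)}\}\). Shifting \(Z\) by \(f\) changes \(s\) by \(\iota f(t)=(2\pi)^{-1/2}\int_Be^{i\omega t}\sqrt p\,f\,d\omega\). We take \(\mathfrak h=\mathfrak h_s\oplus\mathfrak h_\xi\), where \(\mathfrak h_\xi\) is the Cameron--Martin space of the sequence \(\xi\).

For (F\(_a\)) we first add to all the \(\xi_n\) one independent centered Gaussian variable of variance \(\sigma\). Since \(s\) is stationary, this does not change the joint law of \(\theta\) and the samples.

Let \(p_*=\lim_{\nu\downarrow0}\nu^{1-L}p(-b+\nu)\) and
\[ W_T(z)=\frac{i\,T^{L/2}}{b\sqrt{p_*}}\,e^{ibTz}s'(Tz),\qquad z\in\HH . \]
The substitution \(\omega=-b+\nu/T\) in \eqref{eq:spectral} shows that the covariance of \(W_T\) tends to that of \(W\), locally uniformly. Also \(|\E W_T(z)W_T(w)|\le CT^Le^{-2bT\min\{\im z,\im w\}}\). Hence \(W_T\to W\) in law, in the topology of locally uniform convergence.

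The next definition selects zeros in a differentiable way. Put \(k_\zeta(u)=1/(2\pi i(u-\zeta))\), so that \(\hat k_\zeta(\omega)=e^{-i\omega\zeta}\mathbf 1_{\omega<0}\).

\begin{definition}[Rules]
Let \(\Delta\) be a closed disc inside an open disc \(\Delta'\Subset\HH\), and let \(\mathcal E\) be the Hilbert space of square integrable holomorphic functions on \(\Delta'\). Let \(\chi:\mathcal E\to\mathbb C\) be bounded and \(C^1\) in the real sense, with bounded derivative. Assume that for some \(\varepsilon>0\), every \(w\in\operatorname{supp}\chi\) satisfies \(\|w\|\le1/\varepsilon\) and \(|w|\ge\varepsilon\) on \(\partial\Delta\). Summing over the zeros of \(w\) in \(\Delta\) with multiplicity, set
\[
v_w=\re\Bigl(\chi(w)\sum_\zeta k_\zeta\Bigr),\qquad\Psi_w=\overline{\chi(w)}\sum_\zeta K_\zeta .
\]
A \emph{rule} is a finite sum of such pairs \((v_w,\Psi_w)\), where \(w\) is holomorphic on \(\HH\).
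\end{definition}

Each sum over zeros is a contour integral over \(\partial\Delta\) against \(w'/(2\pi iw)\). Hence \(w\mapsto\Psi_w\in\cH\) is bounded and continuous, and uniformly in \(w\),
\begin{equation}\label{eq:vbounds}
|v_w'(u)|+|v_w''(u)|\le C\langle u\rangle^{-2},\qquad|\hat v_w(\omega)|\le Ce^{-c|\omega|}.
\end{equation}
Let \(\ell(v)=v(0)\) for (AR) and \(\ell(v)=v(1)-v(0)\) for (F\(_a\)). Since \(\hat v_w=S\hat\Psi_w/2\) on \((0,\infty)\),
\begin{equation}\label{eq:dictionary}
\ell(v_w)=\re\langle\Psi_w,F_\theta\rangle,\qquad
\frac1{2\pi}\int_{\mathbb R}\frac{|\hat v_w|^2}S\,d\omega=\frac12\|\Psi_w\|^2 .
\end{equation}
In the next two lemmas a rule is fixed, constants may depend on it, and \(v=v_{W_T}\).

\begin{lemma}\label{lem:signal}
There is an \(\mathfrak h_s\)-valued \(U_s\in\operatorname{Dom}\delta\) such that
\[ \iota U_s(t)=-\sigma v(t/T)s'(t)\quad\text{for all }t,\qquad\|\delta(U_s)\|_2\le C\sigma . \]
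\end{lemma}
\begin{proof}
For \(\zeta\in\HH\), consider the operators on \(L^2(B)\) with kernels
\begin{align*}
M_\zeta(\omega,\omega')&=\frac T{2\pi}e^{iT\zeta(\omega'-\omega)}\bigl(\mathbf 1_{\omega'>\omega}-\mathbf 1_{\omega<-b+1/T}\bigr)\,i\omega'\sqrt{\frac{p(\omega')}{p(\omega)}},\\
A_\zeta(\omega,\omega')&=\frac T{2\pi}e^{iT\zeta(\omega'-\omega)}\mathbf 1_{\omega'>\omega}\,\frac{i(\omega+\omega')}2 .
\end{align*}
We claim that, locally uniformly in \(\zeta\), the operator and Hilbert--Schmidt norms satisfy
\begin{equation}\label{eq:HS}
\|A_\zeta\|_{\mathrm{op}}\le C,\qquad\|M_\zeta-A_\zeta\|_{\mathrm{HS}}\le C .
\end{equation}
The first bound is Schur's test. For the second, put \(d=b-|\omega|\), \(d'=b-|\omega'|\) and \(x=T|\omega-\omega'|\).

If \(d\ge1/T\), then \(|d'/d-1|\le x/(Td)\), and the form of \(p\) gives
\[ |M_\zeta-A_\zeta|(\omega,\omega')\le CTe^{-cx}\frac{(1+x)^{L+1}}{Td}. \]
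These rows contribute at most \(C\int_{1/T}^bT^{-1}r^{-2}dr\le C\) to the squared norm. If \(d<1/T\), then \(d'\le d\) on the support of \(M_\zeta\), so both kernels are at most \(CTe^{-cx}\). Each such row contributes \(O(T)\), and these rows have total length \(2/T\). This proves \eqref{eq:HS}.

For fixed \(T\), the operator \(M_\zeta\) is Hilbert--Schmidt and holomorphic in \(\zeta\). Taking the Fourier transform of the product \(k_\zeta(t/T)s'(t)\), we find
\begin{equation}\label{eq:division}
\iota(M_\zeta Z)(t)=k_\zeta(t/T)s'(t)-s'(T\zeta)\,\frac T{2\pi}\int_{-\infty}^{-b+1/T}e^{i\omega(t-T\zeta)}d\omega .
\end{equation}
By continuity this holds almost surely for all \(\zeta\) and \(t\) at once. The last term vanishes at the zeros of \(W_T\).

For an operator \(M\), let \(\re M\) be the operator on \(\mathfrak h_s\) with kernel \(\frac12\bigl(M(\omega,\omega')+\overline{M(-\omega,-\omega')}\bigr)\). It suffices to treat a rule with one term, for which we set
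\[
U_s=-\sigma\re\Bigl(\frac{\chi(W_T)}{2\pi i}\oint_{\partial\Delta}\frac{W_T'(z)}{W_T(z)}M_z\,dz\Bigr)Z .
\]
By \eqref{eq:division}, \(\iota U_s\) is as required.

The field \(U_s/\sigma\) is an integral over \(\partial\Delta\) of terms \(G(W_T)\,MZ\). Here \(M\) is \(\re M_z\) or \(\re(iM_z)\), and \(G:\mathcal E\to\mathbb R\) is uniformly bounded together with its derivative. For \(c\in\mathbb C\), the kernel of \(\re(cA_z)\) is \(\hat f(\omega-\omega')\,i(\omega+\omega')/(4\pi)\) with \(f\) a real function, so this operator is skew-adjoint. By \eqref{eq:M3} and \eqref{eq:HS},
\[ \E\,\delta(MZ)^2=\tfrac12\|M+M^*\|_{\mathrm{HS}}^2\le C . \]
Since \(W_T(z')\) is a linear functional of \(Z\),
\[ \E|\partial_{MZ}W_T(z')|^2\le\|M\|_{\mathrm{op}}^2\,\E|W_T(z')|^2\le C\qquad(z'\in\Delta'). \]
Thus \eqref{eq:M2} gives \(\|\delta(G(W_T)MZ)\|_2\le C\). As \(\delta\) is closed, we may integrate this bound over \(\partial\Delta\).
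\end{proof}

\begin{lemma}\label{lem:clock}
The sequence \(U_\xi=(\sigma v(t_n/T))_{n\in\mathbb Z}\) is an \(\mathfrak h_\xi\)-valued element of \(\operatorname{Dom}\delta\), and
\[ \E\,\delta(U_\xi)^2\le\tfrac12\E\|\Psi_{W_T}\|^2+o(1). \]
\end{lemma}
\begin{proof}
We condition on \(s\), so that \(v\) is deterministic. All estimates below are uniform by \eqref{eq:vbounds}.

For \(h\in\ell^2(\mathbb Z)\) with Fourier series \(\hat h\), we have
\begin{equation}\label{eq:CM}
\|h\|_{\mathfrak h_\xi}^2\le\frac1{2\pi\sigma^2T}\int_{-\pi}^\pi\frac{|\hat h(\lambda)|^2}{S(T\lambda)}d\lambda+\frac{h_0^2}\sigma .
\end{equation}
Indeed, the left side is the supremum of \((\sum c_nh_n)^2/\operatorname{var}(\sum c_n\xi_n)\) over finitely supported \(c\). For (AR), discarding the frequencies of \(X\) above \(\pi T\) gives
\[ \operatorname{var}\Bigl(\sum c_n\xi_n\Bigr)\ge\frac{\sigma^2T}{2\pi}\int_{-\pi}^\pi|\hat c(\lambda)|^2S(T\lambda)\,d\lambda . \]
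For (F\(_a\)) the same holds with \(\hat c-\hat c(0)\) in place of \(\hat c\), and with the additional term \(\sigma\hat c(0)^2\) on the right. In both cases Cauchy--Schwarz gives \eqref{eq:CM}.

Write \(U_\xi=h+r\), where \(h_n=\sigma v(u_n)\) and \(u_n=n/T\). The variable \(\delta(h)\) has variance \(\|h\|^2_{\mathfrak h_\xi}\). Poisson summation gives \(\hat h(\lambda)=\sigma T(\hat v(T\lambda)+O(e^{-cT}))\) on \([-\pi,\pi]\). By \eqref{eq:CM} and \eqref{eq:dictionary},
\[ \|h\|_{\mathfrak h_\xi}^2\le\tfrac12\|\Psi_{W_T}\|^2+o(1). \]

It remains to show that \(\delta(r)\to0\) in \(L^2\), where \(r_n=\sigma[v(u_n+\xi_n/T)-v(u_n)]\). For every \(q<\infty\),
\[
\|\xi_n\|_q\le C_q\sigma^{1/2}\langle u_n\rangle^{(a-1)/2},\qquad\|\xi_{n+1}-\xi_n\|_q\le C_q\sigma T^{(1-a)/2}.
\]
Since \(a<3\), the probability that \(|\xi_n|+|\xi_{n+1}|>T\langle u_n\rangle/4\) decays faster than any power of \(\langle u_n\rangle\). The mean value theorem and \eqref{eq:vbounds} then give
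\begin{align*}
\|r_n\|_2&\le C\sigma^{3/2}T^{-1}\langle u_n\rangle^{-1},\\
\|r_{n+1}-r_n\|_2&\le C\bigl(\sigma^2T^{-(1+a)/2}+\sigma^{3/2}T^{-2}\bigr)\langle u_n\rangle^{-1},\\
\|\partial r_n/\partial\xi_n\|_2&\le C\sigma T^{-1}\langle u_n\rangle^{-1}.
\end{align*}
We have \(1/S(T\lambda)\le C(T^2+T^a\lambda^2)\) on \([-\pi,\pi]\), and \(\sum_n\langle u_n\rangle^{-2}\le CT\). Hence, by \eqref{eq:CM},
\[
\E\|r\|^2_{\mathfrak h_\xi}\le\frac C{\sigma^2}\sum_n\bigl(T\|r_n\|_2^2+T^{a-1}\|r_{n+1}-r_n\|_2^2\bigr)\le C\sigma .
\]
As \(r_n\) depends on \(\xi_n\) only, the trace term in \eqref{eq:M3} is \(\sum_n\|\partial r_n/\partial\xi_n\|_2^2\le C\sigma^2/T\). We apply \eqref{eq:M3} to finite sections of \(r\) and pass to the limit, using that \(\ell^2\) embeds continuously in \(\mathfrak h_\xi\) and that \(\delta\) is closed. This gives \(r\in\operatorname{Dom}\delta\) and \(\E\,\delta(r)^2\le C\sigma\).
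\end{proof}

\begin{proposition}\label{prop:lower}
For an \emph{(LP)} signal and either clock, \(\liminf\Rc\ge\gamma\).
\end{proposition}
\begin{proof}
Fix a rule and let \(U=(U_s,U_\xi)\). Each sample belongs to \(\mathbb D^{1,2}\), and
\[ \partial_U\tilde s_n=\iota U_s(t_n)+s'(t_n)\,\sigma v(t_n/T)=0 . \]
Let \(G=\theta-\psi(\tilde s_{-n},\dots,\tilde s_n)\) with \(\psi\in C_c^\infty\). Then \(\partial_UG=\partial_U\theta\). This equals \(v(t_0/T)\) for (AR) and \(v(t_T/T)-v(t_0/T)\) for (F\(_a\)), so it is \(\ell(v)+o(1)\) in \(L^1\). By \eqref{eq:M1}, \eqref{eq:dictionary} and Lemmas \ref{lem:signal} and \ref{lem:clock},
\[
\E G^2\ge2\E[G\delta(U)]-\E\,\delta(U)^2\ge\E\Bigl[2\re\langle\Psi_{W_T},F_\theta\rangle-\tfrac12\|\Psi_{W_T}\|^2\Bigr]-o(1).
\]
The error term does not depend on \(n\) or \(\psi\). Such estimators are dense in \(L^2(\mathcal O)\), and \(W_T\to W\) in law. Therefore
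\begin{equation}\label{eq:rulebound}
\liminf\Rc\ge\E\Bigl[2\re\langle\Psi_W,F_\theta\rangle-\tfrac12\|\Psi_W\|^2\Bigr].
\end{equation}

As the rule varies, the \(\Psi_W\) form a linear subspace of the square integrable \(\cH\)-valued functions of \(W\). Let \(\Phi\) be orthogonal to it. Then \(\E[\chi(W)\sum_\zeta\Phi(\zeta)]=0\) for all admissible \(\Delta\) and \(\chi\), the sum being over the zeros in \(\Delta\).

Around each \(w\in\mathcal E\) without zeros on \(\partial\Delta\) there is a ball on which every smooth bump function is admissible, even after multiplication by a bounded smooth function with bounded derivative. Moreover \(W\) is determined by its restriction to \(\Delta'\). Hence \(\sum_\zeta\Phi(\zeta)=0\) almost surely on the event that \(W\) has no zero on \(\partial\Delta\). Using all rational discs, we get \(\Phi\in I(W)\) almost surely.

It follows that \(2P_{I(W)^\perp}F_\theta\) lies in the closure of our subspace. At this element the right side of \eqref{eq:rulebound} equals \(\gamma\).
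\end{proof}

\section{Out-of-band analysis and the upper bound}\label{sec:upper}
We now construct estimators. By an \emph{edge} we mean the left endpoint \(\alpha\) of a component of \(B\); the right endpoints carry the conjugate information. There is \(m=1\) edge in case (LP), and there are \(m\ge2\) in case (MB). In case (IQ) the real and imaginary parts contribute one edge each, so \(m=2\), and the statistics below are formed from each part separately. In all cases \(\alpha\ne0\), \(p(\omega)\le C|\omega-\alpha|^{L-1}\) on \(B\), and \(p(\alpha+\nu)\sim p_\alpha\nu^{L-1}\) as \(\nu\downarrow0\), with \(p_\alpha>0\).

Put \(\mathcal F_Th(\nu)=T^{-1}\sum_nh(n/T)e^{i\nu n/T}\). The next lemma shows that frequencies far from an edge contribute little.

\begin{lemma}\label{lem:tail}
Let \(L<a\), and let \(h\) be a random function such that, for all \(u\) and \(0<\eta\le4\),
\begin{equation}\label{eq:holder}
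\|h(u)\|_2\le A\langle u\rangle^{-2},\qquad\|h(u+\eta)-h(u)\|_2\le A\eta^{(a-1)/2}\langle u\rangle^{-2}.
\end{equation}
Then, for every \(\nu_0\ge0\),
\[ \E\int_{\nu_0\le|\nu|\le\pi T}|\mathcal F_Th(\nu)|^2|\nu|^{L-1}d\nu\le CA^2\langle\nu_0\rangle^{L-a}. \]
\end{lemma}
\begin{proof}
The first bound in \eqref{eq:holder} gives \(\|\mathcal F_Th(\nu)\|_2\le CA\), which handles \(|\nu|\le1\). Let \(\rho=2^{-j}\pi T\ge1/2\) with \(j\ge1\), and let \(\eta=\pi/(2\rho)\in\mathbb Z/T\). On \(\rho\le|\nu|\le2\rho\) we have \(|e^{i\nu\eta}-1|\ge1\). By Parseval,
\[
\E\int_{\rho\le|\nu|\le2\rho}|\mathcal F_Th|^2d\nu\le\frac{2\pi}T\sum_n\|h(n/T+\eta)-h(n/T)\|_2^2\le CA^2\rho^{1-a}.
\]
Multiply by \((2\rho)^{L-1}\) and sum over the dyadic blocks.
\end{proof}

\begin{proposition}\label{prop:upper}
Let \(L<a\), and let \(W_1,\dots,W_m\) be independent edge processes of exponent \(L\). For each signal type and either clock,
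\[ \limsup\Rc\le2\,\E\dist\bigl(F_\theta,[W_1]+\dots+[W_m]\bigr)^2 . \]
\end{proposition}
\begin{proof}
For an edge \(\alpha\) and a Schwartz function \(f\), consider the statistic
\[ Y_\alpha(f)=\frac{T^{L/2-1}}{\sqrt{p_\alpha}}\sum_n\tilde s_ne^{-i\alpha n}f(n/T). \]
For functions \(h_\omega\), which may depend on \(X\) and on \(\omega\in[-\pi,\pi]\), set
\[
Q_\alpha(h_\omega)=\frac{T^{L/2}}{\sqrt{2\pi p_\alpha}}\int_B\mathcal F_Th_\omega\bigl(T(\omega-\alpha)\bigr)\sqrt{p(\omega)}\,dZ(\omega).
\]
By \eqref{eq:spectral}, \(Y_\alpha(f)=Q_\alpha(e^{i\omega\sigma X}f)\).

\emph{Step 1: expansion in \(\sigma\).}
The function \(\mathcal F_Th\) has period \(2\pi T\), and \(B-\alpha\) is a compact subset of \((-2\pi,2\pi)\). Conditioning on \(X\), we get
\begin{equation}\label{eq:Q}
\E|Q_\alpha(h_\omega)|^2\le C\,\E\int_{|\nu|\le\pi T}\sup_\omega|\mathcal F_Th_\omega(\nu)|^2|\nu|^{L-1}d\nu .
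\end{equation}
We bound the supremum by means of \(\sup|\phi|^2\le C\int_{-\pi}^\pi(|\phi|^2+|\phi'|^2)\). By Lemma \ref{lem:tail}, the right side of \eqref{eq:Q} is then \(O(A^2)\) whenever \(h_\omega\) and \(\partial_\omega h_\omega\) satisfy \eqref{eq:holder}.

Since \(f\) is Schwartz and the increments of \(X\) are Gaussian with variance \(O(\eta^{a-1})\), this holds with \(A=O(\sigma)\) for \((e^{i\omega\sigma X}-1)f\), and with \(A=O(\sigma^2)\) for \((e^{i\omega\sigma X}-1-i\omega\sigma X)f\).

For \(g\in\mathcal G\), Poisson summation shows that \(\mathcal F_Tg(T(\omega-\alpha))\) is supported in \([\alpha-C/T,\alpha)\) modulo \(2\pi\). For large \(T\) this set misses \(B\), so \(Q_\alpha(g)=0\). Therefore, in \(L^2\) and uniformly in large \(T\),
\begin{equation}\label{eq:stats}
Y_\alpha(f)=Q_\alpha(f)+O(\sigma),\qquad\frac{Y_\alpha(g)}{i\alpha\sigma}=Q_\alpha\Bigl(\frac\omega\alpha Xg\Bigr)+O(\sigma).
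\end{equation}

\emph{Step 2: the limit in \(T\).}
Restrict the integrals \(Q_\alpha\) in \eqref{eq:stats} to the window \([\alpha,\alpha+\nu_0/T]\). By Lemma \ref{lem:tail}, the \(L^2\) error is \(O(\langle\nu_0\rangle^{(L-a)/2})\) for large \(T\). For a real signal, the windows and their reflections in \(0\) are disjoint. After rescaling, the \(m\) windows thus carry independent circular white noises \(Z_\alpha\), independent of \(X\).

For \(h=f\) or \(h=Xg\), the Riemann sums \(\mathcal F_Th(\nu)\) converge boundedly in \(L^2\) to \(\hat h(-\nu)\). Letting \(\nu_0\to\infty\), we see that any finite family of the statistics \eqref{eq:stats} converges in law, jointly with \(\theta\), to the corresponding variables
\[
\mathsf W_\alpha(h)=\frac1{\sqrt{2\pi}}\int_0^\infty\hat h(-\nu)\nu^{(L-1)/2}dZ_\alpha(\nu),\qquad h=f\ \text{ or }\ h=Xg .
\]

\emph{Step 3: estimation in the limit.}
Let \(W_\alpha\) be the edge process built from \(Z_\alpha\). The spectral representation of \(X\) provides a circular white noise \(Z'\) on \((0,\infty)\) with the following property. If
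\[ \mathsf X(F)=\frac1{\sqrt{2\pi}}\int_0^\infty\hat F\sqrt S\,dZ',\qquad F\in\cH, \]
then \(X(u)=2\re\mathsf X(F_u)\), where \(\hat F_u=e^{-i\omega u}\) for (AR) and \(\hat F_u=e^{-i\omega u}-1\) for (F\(_a\)). In particular \(\theta=2\re\mathsf X(F_\theta)\). As \(\hat g\) vanishes on \((-\infty,0]\), for \(\nu>0\) we have
\[ \widehat{Xg}(-\nu)=\frac1{\sqrt{2\pi}}\int_0^\infty\hat g(\omega-\nu)\sqrt{S(\omega)}\,dZ'(\omega). \]
Exchanging the two independent Wiener integrals and using \eqref{eq:Wg}, we obtain
\[ \mathsf W_\alpha(Xg)=\mathsf X(W_\alpha g). \]

Countably many of the variables \(\mathsf W_\alpha(f)\) determine all the \(W_\alpha\). Given these, \(\mathsf X\) is a complex isonormal process on \(\cH\), and the remaining limit statistics reveal it exactly on the closure \(M\) of \(\sum_\alpha[W_\alpha]\). The conditional variance of \(\theta\) is therefore \(2\dist(F_\theta,M)^2\).

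By martingale convergence, the mean of this variance is attained, up to any \(\varepsilon>0\), by a bounded continuous function of finitely many limit statistics. Apply the same function to the statistics \eqref{eq:stats}. Since the law of \(\theta\) is fixed, Step 2 shows that the mean square error converges to that of the limit estimator.
\end{proof}

\section{The limits of blind compensation}
The critical points of the signal obstruct estimation on \(I(W)^\perp\), while the out-of-band statistics reveal \([W]\). These two spaces are orthogonal complements, and so the two bounds meet.

\begin{theorem}\label{thm:power}
Let the clock be \emph{(F\(_a\))}, \(1<a<3\), and let \(\sigma\to0\) and \(T\to\infty\).
\begin{enumerate}
\item[(i)] For every \emph{(LP)} signal with edge exponent \(L\),
\[ \Rc\longrightarrow\min\{1,L/a\}. \]
\item[(ii)] For every \emph{(MB)} or \emph{(IQ)} signal, \(\Rc\to0\) if \(a\ge2\).
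\end{enumerate}
\end{theorem}
\begin{proof}
(i) Proposition \ref{prop:lower} gives \(\liminf\Rc\ge\gamma\). If \(L<a\), Propositions \ref{prop:upper} and \ref{prop:limit}(i) give \(\limsup\Rc\le\gamma\). If \(L\ge a\), then \(\Rc\le1=\gamma\). The value of \(\gamma\) is given by Proposition \ref{prop:limit}(iii).

(ii) Combine Propositions \ref{prop:upper} and \ref{prop:limit}(ii).
\end{proof}

\begin{theorem}\label{thm:ar}
Let \(\xi\) be the stationary Gaussian AR(1) process with standard deviation \(\sigma\) and parameter \(\varphi\), and let \(\sigma\to0\) and \(\varphi\uparrow1\).
\begin{enumerate}
\item[(i)] For every \emph{(LP)} signal, \(\Rc\) and \(\Rs\) both converge to the constant \(\gamma=\gamma_L\) of \eqref{eq:gamma}, which depends only on the edge exponent \(L\). It satisfies
\[ L/2\le\gamma_L\le\sqrt{L/2}\quad(1\le L<2),\qquad\gamma_L=1\quad(L\ge2). \]
\item[(ii)] For every \emph{(MB)} or \emph{(IQ)} signal, \(\Rc\to0\) and \(\Rs\to0\).
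\end{enumerate}
\end{theorem}
\begin{proof}
The statements on \(\Rc\) follow as in Theorem \ref{thm:power}, now using Proposition \ref{prop:limit}(iv). It remains to show that \(\Rs-\Rc\to0\).

Write \(G^\circ=G-\E[G\mid\mathcal O]\). By Taylor's formula, \(\tilde s_0-s(0)=\sigma X(0)s'(0)+O(\sigma^2)\) in \(L^4\). Since \(\tilde s_0^\circ=0\),
\[ \Rs=\frac{\|(X(0)s'(0))^\circ\|_2^2}{\|s'(0)\|_2^2}+o(1). \]
As \(B\subset(-\pi,\pi)\), the Gaussian variable \(s'(0)\) is an \(L^4\) limit of finite linear combinations of the \(s(n)\). So for each \(\varepsilon>0\) there is a fixed finite combination \(H\) of the samples with \(\|H-s'(0)\|_4\le\varepsilon+O(\sigma)\). Since \((X(0)H)^\circ=HX(0)^\circ\), it follows that
\[ \|(X(0)s'(0))^\circ\|_2=\|s'(0)X(0)^\circ\|_2+o(1). \]

By joint stationarity, \(\|s'(0)X(0)^\circ\|_2=\|s'(n)X(n/T)^\circ\|_2\) for all \(n\). For fixed \(n\) we have \(\|X(n/T)^\circ-X(0)^\circ\|_4\to0\). Hence, for each fixed \(k\),
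\[
\|s'(0)X(0)^\circ\|_2^2=\E\Bigl[(X(0)^\circ)^2\,\frac1k\sum_{n=1}^k|s'(n)|^2\Bigr]+o(1).
\]
As \(k\to\infty\) the average tends to \(\|s'(0)\|_2^2\) in \(L^2\), because the covariance of \(s'\) tends to zero. Since \(X(0)^\circ\) is bounded in \(L^4\) and \(\|X(0)^\circ\|_2^2=\Rc\), the claim follows.
\end{proof}

Table \ref{tab:gains} expresses the two theorems in decibels.

\begin{table}[h]
\centering
\caption{Limiting gain \(-10\log_{10}\Rc\) of optimal blind compensation, in dB (rounded).}
\label{tab:gains}
\begin{tabular}{lcc}
\toprule
Signal & Random-walk clock & AR(1) clock\\
\midrule
Real lowpass, raised cosine & \(0\) & \(0\)\\
Real lowpass, brick-wall & \(3.0\) & between \(1.5\) and \(3.0\)\\
Bandpass or I/Q, brick-wall & \(\infty\) & \(\infty\)\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Quantizing the samples, or adding independent noise to them, cannot decrease a minimum mean square error. The lower bounds on the errors therefore persist under both impairments.
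\end{remark}

\begin{remark}
Removing an interval \((-\varepsilon,\varepsilon)\) from a brick-wall lowpass spectrum turns it into an (MB) spectrum. For AR(1) jitter, a fixed notch, however narrow, thus lowers the limiting residual from at least \(1/2\) to \(0\). No fixed increase of the oversampling ratio changes that limit.
\end{remark}

\section{Conclusions and future work}
For small and slow Gaussian jitter, what can be learned from the samples alone is decided at the edges of the signal spectrum. For a real lowpass signal, an edge of exponent \(L\) reveals the fraction \(\max\{0,1-L/a\}\) of \(1/f^a\) jitter. The rest is hidden by time warps attached to the non-real critical points of the signal. A brick-wall edge reveals half of a random-walk jitter, and two independent brick-wall edges reveal all of it. Two such edges also suffice for AR(1) jitter.

Several questions remain open. For \(1\le L<2\) we have the formula \eqref{eq:gamma} and two-sided bounds for \(\gamma_L\), but no closed form. Our proofs give no rate of convergence, and hence no guarantee at prescribed values of \(\sigma\) and \(\varphi\). We have also not determined the residual for several edges when \(a<2\), or for sampling exactly at the Nyquist rate.

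\end{document}
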